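# Exact rates of regularized regression from covering numbers and entropy numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the learning rate guaranteed jointly by the uniform covering numbers of a hypothesis space, its entropy numbers under the unknown marginal distribution, and the regularization error. The rate is found both for the best possible algorithm and for regularized least squares. Apart from one critical exponent in each case, the upper and lower bounds agree up to constants, including a logarithmic factor. They show exactly when ignorance of the marginal costs nothing, how many unlabelled points remove the cost otherwise, and when regularized least squares is suboptimal for every choice of its parameters.

**Keywords:** learning theory; regularized least squares; covering number; entropy number; unlabelled data; lower bound

*AMS Subject Classifications:* 68T05; 62G08; 41A46

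## 1. Introduction

The subject of this paper is the gap between two complexity measures in least-square regression. Upper bounds are commonly proved from covering numbers in the uniform norm, which do not involve the unknown marginal $\rho_X$. Lower bounds are proved from entropy numbers in $L_2(\rho_X)$, which can be much smaller. We find the exact rate that the two measures guarantee together, for arbitrary algorithms and for

$$f_{\mathbf z}\in\arg\min_{f\in B}\Big\{\frac1m\sum_{j=1}^m(f(x_j)-y_j)^2+\lambda\|f\|_B^q\Big\}.\tag{1}$$

Cucker and Smale [6] based their error analysis on uniform covering numbers. In 2006, Wu *et al.* [19] combined these with the regularization error. Suppose the entropy numbers of a class containing the regression function have order $n^{-a}$ in the uniform norm and $n^{-b}$ in $L_2(\rho_X)$. The work of DeVore *et al.* [7] and of Konyagin and Temlyakov [10] gives the upper rate $m^{-2a/(2a+1)}$ and the lower rate $m^{-2b/(2b+1)}$. The latter is attainable when $\rho_X$ is known. In 2009, Steinwart *et al.* [17] obtained rates independent of $q$ for (1) in a reproducing kernel Hilbert space (RKHS). In 2011, Zhang *et al.* [20] sought the optimal rate of (1) by pairing a covering number upper bound with an entropy number lower bound. That pairing is our starting point.

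Estimators that do not use $\rho_X$ were constructed by Malykhin [12] and Rakhlin *et al.* [15]. The rates in [15] assume an entropy bound for all empirical measures. The recent procedures of Prasadan and Neykov [14] and Bartl and Mendelson [2] are governed by the true $L_2(\rho_X)$ geometry, but they must be given that metric up to equivalence. Some additional information is necessary: Dudley *et al.* [8] showed that an entropy bound alone does not ensure learnability. It is also known that unlabelled data can change rates [9], and that least squares can be suboptimal on large classes [3]. None of these results determines the rate when both complexity measures are given and $\rho_X$ is unknown.

Let $0<a<b$ be the two exponents for the unit ball of $B$, and let the regularization error be $O(\lambda^\beta)$ with $0<\beta\le1$. Define

$$\theta_0=\frac{2b\beta}{1+2b\beta},\qquad \theta_i=\frac{2a\beta}{1-\beta+\beta\max\{2a,i\}}\quad(i=1,2).\tag{2}$$

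We prove the last two rows of the following table.

| Learner | Optimal rate |
|---|---|
| Any algorithm, $\rho_X$ known (classical) | $m^{-\theta_0}$ |
| Any algorithm, $\rho_X$ unknown, $N$ inputs of which $m$ are labelled ($a\ne\frac12$) | $m^{-\theta_0}+(N\log N)^{-\theta_1}$ |
| Algorithm (1) with clipping, any $q\ge1$ ($a\ne1$) | $m^{-\theta_0}+(m\log m)^{-\theta_2}$ |

Optimality refers to the worst case under the three assumptions. The upper bounds hold for every normed or quasi-normed space, which includes $\ell^r$ coefficient penalties with $0<r\le1$. For each $(a,b,\beta)$, one space realizes all the lower bounds at all large sample sizes. It is a Banach space when $b<1$. Non-Hilbertian spaces are essential here, since in an RKHS the entropy numbers in $L_2(\rho_X)$ already control the empirical ones [16, Section 7.5].

Section 2 describes the learning problem and Section 3 states the assumptions. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 discusses their scope.

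## 2. The regularized learning problem

Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $X\times[-1,1]$. Other bounded output ranges reduce to this one by scaling. Write $f_\rho(x)=\mathbf E(y\mid x)$, and let $\|\cdot\|_\rho$ be the norm of $L_2(\rho_X)$. For an independent sample $\mathbf z=((x_j,y_j))_{j=1}^m$ from $\rho$, put

$$\mathcal E_{\mathbf z}(f)=\frac1m\sum_{j=1}^m(f(x_j)-y_j)^2.$$

For a list $\mathbf x$ of inputs, $\|f\|_{\mathbf x}^2$ is the average of $f^2$ over the list. Clipping is denoted by $\pi f=\max\{-1,\min\{1,f\}\}$.

A *hypothesis space* is a linear space $B\subset C(X)$ with a quasi-norm $\|\cdot\|_B$ and unit ball $U$. If the minimum in (1) is not attained, $f_{\mathbf z}$ denotes any function within $1/m$ of the infimum. The choice of $f_{\mathbf z}$ is assumed measurable.

An *$(m,N)$-estimator* is a measurable rule that uses $\mathbf z$ and further independent inputs $x_{m+1},\dots,x_N$ drawn from $\rho_X$. It may depend on $B$ and on all the parameters below, but not on $\rho_X$. Ordinary supervised learning is the case $N=m$. We assume $N\ge m\ge3$.

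## 3. Complexity and regularization error

**Definition 1.** The entropy number $e_n(F,E)$ is the infimum of the radii for which $2^{n-1}$ balls of $E$ cover $F$. The covering number $\mathcal N(F,\tau)$ is the least number of uniform balls of radius $\tau$ that cover $F$.

Fix $0<a<b$, $0<\beta\le1$ and $A\ge1$. Our assumption on the space is

$$e_n(U,C(X))\le An^{-a},\qquad n\ge1.\tag{C}$$

Up to the constant, this says that $U$ is bounded and $\log\mathcal N(U,\tau)=O(\tau^{-1/a})$.

**Definition 2.** The class $\mathcal M$ consists of all $\rho$ such that

$$e_n(U,L_2(\rho_X))\le An^{-b},\qquad n\ge1,\tag{E}$$

$$\inf_{f\in B}\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_B^2\}\le A\lambda^\beta,\qquad\lambda>0.\tag{D}$$

The letters $C,c$ denote positive constants depending only on $a,b,\beta,A$, and also on $q$ in Theorem 2. For $0<\varepsilon\le1$ put

$$R_\varepsilon=\varepsilon^{-(1-\beta)/(2\beta)},\qquad k_\varepsilon=\lceil\varepsilon^{-1/(2b\beta)}\rceil.$$

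Direct calculation gives

$$R_\varepsilon k_\varepsilon^{-b}\le\sqrt\varepsilon,\qquad\text{and}\qquad k_\varepsilon\le2m\varepsilon\ \text{ if }\ \varepsilon\ge m^{-\theta_0}.\tag{3}$$

**Lemma 1.** *Under (D), there is $f_\varepsilon\in B$ with $\|f_\varepsilon-f_\rho\|_\rho^2\le2A\varepsilon$ and $\|f_\varepsilon\|_B\le\sqrt{2A}\,R_\varepsilon$. Conversely, (D) holds if $\|f_\rho\|_\rho^2\le\varepsilon$ and $\|f_\rho\|_B\le R_\varepsilon$ for one value of $\varepsilon$.*

*Proof.* For the first claim take $\lambda=\varepsilon^{1/\beta}$. For the second, the choices $f=0$ and $f=f_\rho$ bound the infimum by

$$\min\{\varepsilon,\lambda R_\varepsilon^2\}\le\varepsilon^{1-\beta}(\lambda R_\varepsilon^2)^\beta=\lambda^\beta.\qquad\blacksquare$$

## 4. Upper bounds for the generalization error

In this section (C) holds, $\rho\in\mathcal M$, and $\sigma_1,\sigma_2,\dots$ are independent random signs. We use chaining with two distances, a classical method [18]. To obtain the exact logarithm, we retain the Poisson tails of the increments.

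**Lemma 2.** *Let $G$ consist of at most $e^n$ functions, $n\ge1$, each satisfying $\|g\|_\infty\le t$ and $\|g\|_\rho\le s$. For $\mathbf x\sim\rho_X^N$ and $\omega\ge1$,*

$$\mathbf E\max_{g\in G}\|g\|_{\mathbf x}^2\le\frac{t^2n}{N\omega}+e^\omega s^2,$$

$$\mathbf E\max_{g\in G}\Big|\frac1N\sum_j\sigma_jg(x_j)\Big|\le\frac{2tn}{N\omega}+3e^\omega s\sqrt{\frac nN}.$$

*Proof.* We use $\mathbf E\max_gZ_g\le\log\sum_g\mathbf Ee^{Z_g}$. Since $e^{\omega u}\le1+e^\omega u$ on $[0,1]$,

$$\mathbf E\exp(\omega N\|g\|_{\mathbf x}^2/t^2)\le\exp(Ne^\omega s^2/t^2).$$

This proves the first bound. For $0<\xi\le\omega$ and $|u|\le1$, we have $\cosh(\xi u)\le1+e^\omega\xi^2u^2$. The second expectation is therefore at most $2tn/(N\xi)+\xi e^\omega s^2/t$. Take $\xi=\min\{\omega,(t/s)\sqrt{n/N}\}$. ∎

**Proposition 1.** *Let $i\in\{1,2\}$, $a\ne i/2$, and*

$$\max\{N^{-\theta_0},(N\log N)^{-\theta_i}\}\le\varepsilon\le1.$$

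*Let $F=\pi(RU)$ with $R\le3AR_\varepsilon$. There is a map $f\mapsto\bar f$ from $F$ into itself, with at most $4^{k_\varepsilon}$ values, such that for $\mathbf x\sim\rho_X^N$,*

$$\mathbf E\sup_{f\in F}\|f-\bar f\|_{\mathbf x}^2\le C\varepsilon\qquad\text{if }i=1,\tag{4}$$

$$\mathbf E\sup_{f\in F}\Big|\frac1N\sum_j\sigma_j(f-\bar f)(x_j)\Big|\le C\varepsilon\qquad\text{if }i=2.\tag{5}$$

*Proof.* Put $\gamma=i/2$, $k=k_\varepsilon$, and for $j\ge0$,

$$n_j=2^jk,\qquad t_j=\min\{1,R_\varepsilon n_j^{-a}\},\qquad s_j=R_\varepsilon n_j^{-b}\le2^{-bj}\sqrt\varepsilon.$$

Intersect the coverings given by (C) and (E). This partitions $F$ into at most $4^{n_j}$ sets of uniform diameter at most $Ct_j$ and $L_2(\rho_X)$ diameter at most $Cs_j$. Choose a point in each set, and let $f_j$ be the point chosen in the set containing $f$. Define $\bar f=f_0$.

Let $J$ be the least $j\ge0$ with $R_\varepsilon n_j^{-a}\le\varepsilon^\gamma$. Then

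$$f-\bar f=(f-f_J)+\sum_{j=1}^J(f_j-f_{j-1}),\qquad\|f-f_J\|_\infty\le C\varepsilon^\gamma.$$

We may assume $J\ge1$. The $j$th increment takes at most $8^{n_j}$ values, and its two norms are at most $Ct_j$ and $Cs_j$. Apply Lemma 2 with $\omega=1+\eta j\log2$, where $\eta>0$ is a small constant. Let $S$ be the square root of the left side of (4) if $i=1$, and the left side of (5) if $i=2$. The triangle inequality gives $S\le C(\varepsilon^\gamma+S_1+S_2)$, where

$$S_1=\sum_{j=1}^Jt_j\Big(\frac{n_j}{Nj}\Big)^\gamma,\qquad S_2=\sum_{j=1}^J2^{\eta j}s_j\Big(\frac{n_j}N\Big)^{\gamma-1/2}.$$

We show that both sums are at most $C\varepsilon^\gamma$. Put $v=\varepsilon^{-1/\theta_i}$. Since $1\le v\le N\log N$,

$$v\le N\log(ev)\le CN\log(e/\varepsilon).\tag{6}$$

*The sum $S_1$ when $a<\gamma$.* Here $R_\varepsilon v^{-a}=\varepsilon^\gamma$, so $v\le n_J<2v$. Moreover $v\ge\varepsilon^{-1/(2a\beta)}$ and $a<b$, whence $J\ge c\log(e/\varepsilon)$. The factors $n_j^{\gamma-a}$ grow geometrically, so (6) gives

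$$S_1\le C\varepsilon^\gamma\Big(\frac v{NJ}\Big)^\gamma\le C\varepsilon^\gamma.$$

*The sum $S_1$ when $a>\gamma$.* Put $n_*=R_\varepsilon^{1/a}=\varepsilon v$ and $j_*=\log_2(n_*/k)$. Then $t_jn_j^\gamma\le n_*^\gamma2^{-c|j-j_*|}$, and so

$$S_1\le C\Big(\frac{n_*}{N\max\{1,j_*\}}\Big)^\gamma.$$

If $a\ge b(1-\beta)$, then $n_*\le k\le2N\varepsilon$ by (3). Otherwise $\max\{1,j_*\}\ge c\log(e/\varepsilon)$, and (6) applies. In both cases $S_1\le C\varepsilon^\gamma$.

*The sum $S_2$.* If $b>\gamma-\frac12$, choose $\eta<b-\gamma+\frac12$. The terms decrease geometrically, and

$$S_2\le C\sqrt\varepsilon\,(k/N)^{\gamma-1/2}\le C\varepsilon^\gamma.$$

In the remaining case $\gamma=1$ and $a<b\le\frac12$. Choose $\eta<b-a$. Using $R_\varepsilon=\varepsilon v^a$, $n_J<2v$ and (6), we obtain

$$S_2\le C\varepsilon v^{a-b+\eta}\sqrt{v/N}\le C\varepsilon v^{a-b+\eta}\sqrt{\log(ev)}\le C\varepsilon.\qquad\blacksquare$$

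We first apply this estimate to a progressive mixture rule with an exchangeable prior. That construction comes from Catoni [5] and Audibert [1].

**Theorem 1.** *There is an $(m,N)$-estimator $\hat f$, depending on $B$ but not on $a,b,\beta,A$, such that for $a\ne\frac12$,*

$$\sup_{\rho\in\mathcal M}\mathbf E\|\hat f-f_\rho\|_\rho^2\le C\big(m^{-\theta_0}+(N\log N)^{-\theta_1}\big).$$

*Proof.* To predict at $x$, form the list $\mathbf w=(x_1,\dots,x_N,x)$. For integers $l,k\ge1$, choose a list $G_{l,k}$ of $4^k$ elements of $\pi(2^lU)$. We require its covering radius for $\pi(2^lU)$ in $\|\cdot\|_{\mathbf w}$ to be within $1/N$ of the best possible. Take the first such list in a fixed enumeration of lists from a countable uniformly dense subset. The choice is then measurable and symmetric in $\mathbf w$.

Give each entry $g$ of $G_{l,k}$ the weight $\mu_g=2^{-l}8^{-k}$. These weights sum to one. For $0\le t\le m$, let $h_t(x)$ be the average of $g(x)$ over all entries, with weights proportional to

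$$\mu_g\exp\Big(-\frac18\sum_{j\le t}(g(x_j)-y_j)^2\Big).$$

Define $\hat f=(m+1)^{-1}\sum_{t=0}^mh_t$.

Let $(x,y)$ be an independent test pair, and append it to $\mathbf z$. The function $u\mapsto e^{-(u-y)^2/8}$ is concave on $[-1,1]$. By Jensen's inequality and telescoping, the total loss of these weighted averages, used sequentially on the $m+1$ pairs, exceeds the total loss of any entry $g$ by at most $8\log(1/\mu_g)$.

Exchanging the test pair with the $(t+1)$th pair changes neither the lists nor the weights at time $t$. Thus $\mathbf E(h_t(x)-y)^2$ is the expected sequential loss at step $t+1$. Now let $g\in G_{l,k}$ be chosen as a symmetric function of $\mathbf w$ alone. Convexity, conditioning on the inputs and exchangeability give

$$\mathbf E\|\hat f-f_\rho\|_\rho^2\le\mathbf E\|g-f_\rho\|_{\mathbf w}^2+\frac{C(l+k)}m.\tag{7}$$

Take $\varepsilon=\max\{m^{-\theta_0},(N\log N)^{-\theta_1}\}$ and $k=k_\varepsilon$. Choose $l$ with $\sqrt{2A}R_\varepsilon\le2^l\le3AR_\varepsilon$, and let $g$ be the first entry of $G_{l,k}$ nearest to $\pi f_\varepsilon$ in $\|\cdot\|_{\mathbf w}$. By Lemma 1 and (4), applied to $N+1$ points, the first term in (7) is at most $C\varepsilon$. The same holds for the second, because $l\le Ck\le Cm\varepsilon$. ∎

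For algorithm (1) we need two standard facts. Write $P$ and $P_m$ for integration against $\rho$ and its empirical measure.

- Let $Y=\sup_g|(P-P_m)g|$ over a uniformly separable class with $|g|\le8$ and $Pg^2\le V$. Talagrand's inequality [4] gives $Y\le2\mathbf EY+C(V+s/m)$ with probability at least $1-e^{-s}$.
- Symmetrization bounds $\mathbf EY$ by twice the corresponding Rademacher average. Composing the coordinates with $L$-Lipschitz maps that vanish at zero multiplies a Rademacher average by at most $2L$ [11, Theorem 4.12].

**Theorem 2.** *Let $a\ne1$, $q\ge1$ and $\varepsilon=\max\{m^{-\theta_0},(m\log m)^{-\theta_2}\}$. For a suitable constant $C_1$, the choice $\lambda=C_1\varepsilon R_\varepsilon^{-q}$ in (1) gives*

$$\sup_{\rho\in\mathcal M}\mathbf E\|\pi f_{\mathbf z}-f_\rho\|_\rho^2\le C\big(m^{-\theta_0}+(m\log m)^{-\theta_2}\big).$$

*Proof.* For $|h|\le1$ put $\ell_h=(h(x)-y)^2-(f_\rho(x)-y)^2$. Then

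$$|\ell_h|\le4,\qquad P\ell_h=\|h-f_\rho\|_\rho^2,\qquad P\ell_h^2\le16P\ell_h.$$

Fix $1\le u\le1/\varepsilon$. Partition $R_\varepsilon U$ according to the value of $\overline{\pi f}$ in Proposition 1, with $N=m$ and $i=2$. Refine this partition by (E) with $n=\lceil mu\varepsilon\rceil$. By (3), there are at most $\exp(Cmu\varepsilon)$ cells. For each cell, let $H$ be its image under $f\mapsto\pi(uf)$, and fix $h_0=\pi(uf^0)$ with $f^0$ in the cell.

The squared $L_2(\rho_X)$ diameter of $H$, divided by $u\varepsilon$, is at most

$$Cu^{1-2b}\varepsilon^{-1/\beta}(m\varepsilon)^{-2b}.$$

If $b\ge\frac12$, this is largest at $u=1$, where it is bounded because $\varepsilon\ge m^{-\theta_0}$. If $b<\frac12$, it is largest at $u=1/\varepsilon$, where it equals

$$C\varepsilon^{-2a/\theta_2}m^{-2b}\le C(m\log m)^{2a}m^{-2b}\le C.$$

Thus the squared diameter is at most $Cu\varepsilon$.

Since $\pi(uf)=\pi(u\,\pi f)$, the loss $\ell_{\pi(uf)}$ is a $4u$-Lipschitz function of $\pi f(x)$. Within a cell,

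$$\pi f-\pi f^0=(\pi f-\overline{\pi f})-(\pi f^0-\overline{\pi f^0}).$$

Symmetrization, contraction and (5) therefore yield

$$\mathbf E\sup_{h\in H}|(P-P_m)(\ell_h-\ell_{h_0})|\le Cu\varepsilon.$$

By Talagrand's inequality, this supremum is at most $C(u\varepsilon+s/m)$ with probability at least $1-e^{-s}$. With the same probability, Bernstein's inequality gives $(P-P_m)\ell_{h_0}\le\frac14P\ell_{h_0}+Cs/m$. Also $P\ell_{h_0}\le2P\ell_h+Cu\varepsilon$ for all $h\in H$.

Take a union bound over the cells, with $s=t+Cmu\varepsilon$, and use $m\varepsilon\ge1$. With probability at least $1-2e^{-t-u}$,

$$P\ell_h\le2P_m\ell_h+C(u\varepsilon+t/m)\qquad\text{for all }h\in\pi(uR_\varepsilon U).$$

For $u>1/\varepsilon$ this inequality is trivial. A union bound over $u=1,2,4,\dots$ shows that, with probability at least $1-2e^{-t}$, every $f\in B$ satisfies

$$P\ell_{\pi f}\le2P_m\ell_{\pi f}+C_1\varepsilon\max\{1,\|f\|_B/R_\varepsilon\}+C_1t/m.$$

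The middle term is at most $C_1\varepsilon+\lambda\|f\|_B^q$, and clipping does not increase the empirical error. Integrating the tail bound gives

$$\mathbf E\|\pi f_{\mathbf z}-f_\rho\|_\rho^2\le2\mathbf E\big[\mathcal E_{\mathbf z}(f_{\mathbf z})+\lambda\|f_{\mathbf z}\|_B^q-\mathcal E_{\mathbf z}(f_\rho)\big]+C\varepsilon.$$

Comparison with $f_\varepsilon$ bounds the expectation on the right by $\|f_\varepsilon-f_\rho\|_\rho^2+\lambda\|f_\varepsilon\|_B^q+1/m$. By Lemma 1 this is at most $C\varepsilon$. ∎

Condition (C) remains true when $a$ is decreased. At the two excluded values of $a$, Theorems 1 and 2 therefore hold with any exponent smaller than $\theta_1$ and $\theta_2$, respectively.

Under the logarithmic covering assumption of [20], conditions (C) and (E) hold for all $a<b$. Theorem 2 then gives $O(m^{-1+\eta})$ for every $\eta>0$ and every $\beta$. Hence the rate $m^{-\beta}$ stated there is not optimal under those assumptions when $\beta<1$.

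## 5. Lower bounds for the learning rate

We now show that neither upper bound can be improved.

**Theorem 3.** *Let $0<a<b$ and $0<\beta\le1$. There are a constant $A$, a compact metric space $X$ and a complete hypothesis space $B$ satisfying (C), which is a Banach space if $b<1$, such that the following hold for all sufficiently large $m$.*

*(i) For every $N\ge m$ and every $(m,N)$-estimator $\hat f$,*

$$\sup_{\rho\in\mathcal M}\mathbf E\|\hat f-f_\rho\|_\rho^2\ge c\big(m^{-\theta_0}+(N\log N)^{-\theta_1}\big).$$

*(ii) For every choice of $\lambda>0$ and $q>0$ in (1), including data-dependent choices,*

$$\sup_{\rho\in\mathcal M}\mathbf E\|\pi f_{\mathbf z}-f_\rho\|_\rho^2\ge c\big(m^{-\theta_0}+(m\log m)^{-\theta_2}\big).$$

The proof uses three lemmas. Put $r=1$ if $b<1$, and $r=1/(2b)$ otherwise. Fix an integer $d\ge3$ such that

$$r+\frac4{d-2}<\frac1b.\tag{8}$$

An *$r$-norm* is a quasi-norm whose $r$th power is subadditive. We write $[p]=\{1,\dots,p\}$, and $\tau$ ranges over $(0,1)$. For $K\ge1$ let

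$$G(p,K)=\Big\{g\in[-1,1]^p:\sum_t|g(t)|^r\le K\Big\}.$$

**Lemma 3.** *We have $\log\mathcal N(G(p,K),\tau)\le K\tau^{-r}\log(3p/\tau)$. If $p\ge K^d$, then $G(p,K)$ is covered by $\exp(C\tau^{-1/b})$ balls of radius $\tau$ in $L_2$ of the uniform probability on $[p]$.*

*Proof.* At most $K\tau^{-r}$ entries exceed $\tau$ in absolute value. Round these toward zero to multiples of $\tau$, and replace the others by zero. Counting positions and values proves the first claim.

If $p\ge K^d$, the $L_2$ radius is at most $\sqrt{K/p}\le p^{-1/4}$. So we may assume $\tau<p^{-1/4}$. Then $p<\tau^{-4}$ and $K\le\tau^{-4/d}$, and the second claim follows from the first and (8). ∎

As in [8], the marginal in our main example depends on the target. The supports form a design with small intersections, in the spirit of [13]. We also need a nearly optimal covering bound for the whole $r$-convex hull of the targets.

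For an integer $k\ge1$ put

$$K=(2d+2)k,\qquad p=(3K)^d,\qquad Q=p^d.\tag{9}$$

Given $\psi=(\psi',\psi''):[p]\to[Q]\times\{-1,1\}$, let $\Gamma_\psi\subset[p]\times[Q]$ be the graph of $\psi'$. Let $\phi_\psi$ equal $\psi''(t)$ at $(t,\psi'(t))$ and vanish off $\Gamma_\psi$.

**Lemma 4.** *There is a family $\Psi$ of $p^K$ such maps with the following properties.*

*(a) For $j\le k$, the proportion of maps taking prescribed values at $j$ given distinct arguments lies between $\frac12(2Q)^{-j}$ and $\frac32(2Q)^{-j}$.*

*(b) The graphs of two different members share at most $3K$ points.*

*(c) The set $H=\{\sum_\psi c_\psi\phi_\psi:\sum_\psi|c_\psi|^r\le1\}$ satisfies*

$$\log\mathcal N(H,\tau)\le CK(\log p)\tau^{-1/b}.$$

*Proof.* Choose the maps independently and uniformly. By Chebyshev's inequality and a union bound, (a) fails for $j=k$ with probability at most

$$(2pQ)^k\cdot4(2Q)^kp^{-K}\le16/p.$$

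The cases $j<k$ follow by summation.

Fix $T\subset[p]\times[Q]$ with $|T|\le Q/p$. The variable $Z_\psi=|\Gamma_\psi\cap T|$ is a sum of independent Bernoulli variables with total mean at most $1/p$. Hence $\mathbf Ep^{Z_\psi}\le e$. Taking $T$ to be another graph shows that (b) fails with probability at most $p^{2K}ep^{-3K}$.

Furthermore,

$$\mathbf Ep^{\sum_\psi(Z_\psi-K)_+}\le(1+ep^{-K})^{p^K}\le e^e.$$

There are at most $p^{(d+1)t}$ sets $T$ of size $t$. So, except with probability at most $e^e/(p-1)$,

$$\sum_\psi(|\Gamma_\psi\cap T|-K)_+\le(d+2)|T|\qquad\text{whenever }|T|\le Q/p.\tag{10}$$

The three failure probabilities sum to less than one. Fix a family satisfying (a), (b) and (10).

To prove (c), first suppose $2K\tau^{-r}<Q/p$. Put $L=2(d+2)\tau^{-r}$, and call a coefficient *large* if $|c_\psi|^r>1/L$. There are at most $L$ large coefficients. Recording their indices and rounding them to multiples of $\tau/L$ approximates their contribution within $\tau$, with at most $(3Lp^K/\tau)^L$ possibilities.

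Let $g$ be the contribution of the remaining coefficients. If $|g|>\tau$ on a set $T$ with $|T|\le Q/p$, then (10) gives

$$\tau^r|T|\le\sum_{\psi\text{ not large}}|c_\psi|^r|\Gamma_\psi\cap T|\le K+\tfrac12\tau^r|T|.$$

Thus $|T|\le2K\tau^{-r}<Q/p$. Since $Q/p$ is an integer, the whole set $\{|g|>\tau\}$ has at most $2K\tau^{-r}$ points. Encoding these as in Lemma 3, we get

$$\log\mathcal N(H,2\tau)\le CK\tau^{-r}\log(3p/\tau)\le CK(\log p)\tau^{-1/b}.$$

If instead $2K\tau^{-r}\ge Q/p$, then $\tau^{-r}\ge p^{d-2}$. All functions in $H$ are bounded by one, so (8) gives

$$\log\mathcal N(H,2\tau)\le p^{d+1}\log(3/\tau)\le C\tau^{-1/b}.$$

Replacing $\tau$ by $\tau/2$ proves (c). ∎

A *block* is a finite set $X_l$ together with an $r$-norm $\|\cdot\|_l$ on a subspace of $\mathbb R^{X_l}$. Its unit ball is denoted by $U_l$. Call a sequence of blocks *admissible* if there are $\kappa>0$ and sets $H_l\subset[-1,1]^{X_l}$ such that, with $\delta_l=2^{-\kappa l}$,

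$$U_l\subset[-\sqrt{\delta_l},\sqrt{\delta_l}]\,\mathbf 1+\delta_lH_l,\qquad\log\mathcal N(H_l,\tau)\le C\delta_l^{-1/a}\tau^{-1/b}.$$

**Lemma 5.** *Given finitely many admissible sequences, let $X$ be the one-point compactification of the disjoint union of all their blocks. Let $B$ consist of the functions with $f(\infty)=0$ and*

$$\|f\|_B^r=\sum_{\text{blocks}}\|f|_{X_l}\|_l^r<\infty.$$

*Then $B$ is a complete $r$-normed subspace of $C(X)$, and (C) holds for some $A$.*

*Proof.* The space $X$ is countable, compact and metrizable. An $\ell^r$ sum of finite-dimensional $r$-normed spaces is complete. Its elements are continuous because the uniform radii of the $U_l$ tend to zero. Covering each block separately gives

$$\log\mathcal N(U,2\tau)\le C\log^2(2/\tau)+C\sum_{\delta_l>\tau}\delta_l^{-1/a}(\delta_l/\tau)^{1/b}\le C\tau^{-1/a}.$$

The sum is geometric since $1/b<1/a$. ∎

*Proof of Theorem 3.* We construct up to three admissible sequences and combine them by Lemma 5. In the $l$th block of each sequence, put $\varepsilon=2^{-l}$. Every distribution used below is supported on one block and $\infty$, with $y=0$ at $\infty$. Thus (E) needs to be checked only for that block. At the end, $A$ is chosen large enough for all three sequences.

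*Step 1: the term $m^{-\theta_0}$.* Let $X_l$ have $k=k_\varepsilon$ points, and put

$$\delta_l=\varepsilon^{1/(2\beta)}=\sqrt\varepsilon/R_\varepsilon,\qquad U_l=\delta_l[-1,1]^k.$$

Since $k\le2\delta_l^{-1/b}$, the sequence is admissible and $\log\mathcal N(U_l,\tau)\le C\tau^{-1/b}$. So (E) holds.

Take the uniform marginal and labels $\pm1$ whose means are $\pm\sqrt\varepsilon/2$, with an arbitrary sign at each point. Lemma 1 gives (D). Choose the least $l$ with $\varepsilon\le m^{-\theta_0}$. Changing one sign changes the law of the data by Kullback–Leibler divergence at most $m\varepsilon/k\le1$, whatever the value of $N$. By Pinsker's inequality, under the uniform prior each sign is misidentified with probability bounded below. Summing over the points shows that every estimator has worst-case risk at least $c\varepsilon\ge cm^{-\theta_0}$.

If $\theta_i\ge\theta_0$, this already proves the corresponding part of the theorem.

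*Step 2: parameters for the other terms.* Fix $i\in\{1,2\}$ with $\theta_i<\theta_0$. Put $\gamma=i/2$ and $v=\varepsilon^{-1/\theta_i}$. Define a mass $w$ and a height $h$ by

$$(w,h)=\begin{cases}(1,\varepsilon^\gamma),&a\le\gamma,\\(\varepsilon,1),&a>\gamma.\end{cases}$$

With $\delta_l=h/R_\varepsilon$, formula (2) gives

$$hw^\gamma=\varepsilon^\gamma,\qquad\delta_l^{-1/a}=wv.$$

Since $\theta_i<1$, the number $\delta_l$ is a positive power of $2^{-l}$. Let $k=\lceil wv/l\rceil$, and define $K,p,Q$ by (9). Then

$$K\log p\le C\delta_l^{-1/a}.\tag{11}$$

For a given $N$, we use the least $l$ with $v/l\ge8N$. It satisfies

$$k\ge8Nw,\qquad\varepsilon\ge c(N\log N)^{-\theta_i}.\tag{12}$$

*Step 3: arbitrary estimators ($i=1$).* Take $X_l=[p]\times[Q]$ and $U_l=\delta_lH$, with $H$ from Lemma 4. This sequence is admissible by (11) and Lemma 4(c).

For $\psi\in\Psi$, spread mass $w$ uniformly over $\Gamma_\psi$, and put the remaining mass at $\infty$. Let $y=h\phi_\psi(x)$. Then $\|f_\rho\|_\rho^2=h^2w=\varepsilon$ and $\|f_\rho\|_B\le R_\varepsilon$, so (D) holds. By Lemma 4(b),

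$$H|_{\Gamma_\psi}\subset[-1,1]\phi_\psi+G(p,3K).$$

Hence (E) follows from Lemma 3.

Draw $\psi$ uniformly from $\Psi$, and reveal the labels of all $N$ inputs. Whether an input lies in $X_l$, and its first coordinate if it does, are independent of $\psi$. By (12), fewer than $k$ inputs lie in $X_l$ with probability at least $7/8$. On that event, an independent test input lies in $X_l$ and has a new first coordinate with probability at least $w/2$.

Condition on the data and on such a test input. By Lemma 4(a), each sign of its label has probability at least $1/4$. The conditional variance of the label is therefore at least $3h^2/4$. Every estimator has average risk at least

$$\frac78\cdot\frac w2\cdot\frac{3h^2}4\ge\frac\varepsilon4.$$

Together with (12) and Step 1, this proves (i).

*Step 4: the regularized algorithm ($i=2$, $N=m$).* Take $X_l=[p]$ and $G=G(p,K)$. The set $G$ is the unit ball of the $r$-norm

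$$|g|_G=\max\{\|g\|_\infty,K^{-1/r}\|g\|_{\ell^r}\}.$$

Put $\mu=\sqrt h/4$, so that $w\mu^2=\varepsilon/16$, and define

$$\|f\|_l=R_\varepsilon\min\big\{(|\alpha|^r+|g|_G^r)^{1/r}:f=\alpha\mu\mathbf 1+hg\big\}.\tag{13}$$

Then $U_l\subset[-\sqrt{\delta_l},\sqrt{\delta_l}]\mathbf 1+\delta_lG$. The sequence is admissible by Lemma 3 and (11).

Spread mass $w$ uniformly over $X_l$, with labels $\pm1$ of mean $\mu$, and put the remaining mass at $\infty$. Conditions (E) and (D) follow from Lemmas 3 and 1.

Let $I$ index the sample points in $X_l$, and let $\bar y$ be their mean label. By (12) and $\theta_2<1$, we have $mw\mu^2\to\infty$. Also $k\ge8mw$ and $k^2/p\to0$. By Chebyshev's inequality and a union bound over collisions, the following event has probability tending to one:

$$mw/2\le|I|\le k,\qquad|\bar y|\le2\mu,\qquad\text{the }x_j\ (j\in I)\text{ are distinct}.$$

On this event, let $g^*(x_j)=y_j$ for $j\in I$, and let $g^*=0$ elsewhere. Then $|g^*|_G\le1$.

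Fix any $\lambda,q>0$. Removing the other blocks from a function leaves its empirical error unchanged and reduces its norm. So the minimum in (1) is attained, and every minimizer $f$ is supported on $X_l$. Write $f=\alpha\mu\mathbf 1+hg$ with equality in (13), and put

$$u=\frac1{|I|}\sum_{j\in I}y_jf(x_j).$$

Since $y_j^2=1$ for $j\in I$, Jensen's inequality gives $\mathcal E_{\mathbf z}(ug^*)\le\mathcal E_{\mathbf z}(f)$. Moreover,

$$|u|\le2\mu^2|\alpha|+h|g|_G=h\big(|\alpha|/8+|g|_G\big).$$

It follows that

$$\|ug^*\|_B\le R_\varepsilon\big(|\alpha|/8+|g|_G\big),\qquad\|f\|_B\ge R_\varepsilon\big(|\alpha|+|g|_G\big).$$

Minimality forces $\alpha=0$: the algorithm spends its entire norm on fitting the noise.

Since $\mathcal E_{\mathbf z}(g^*)=0$, we also have $R_\varepsilon|g|_G=\|f\|_B\le\|g^*\|_B\le R_\varepsilon/h$. Hence $f=hg\in G$ and $\pi f=f$. Because $p\ge K^2$ and $K\mu^2\to\infty$, for large $m$ we get

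$$\|f\|_\rho^2\le wK/p\le w\mu^2/4.$$

Therefore

$$\|\pi f-f_\rho\|_\rho^2\ge w\mu^2/4=\varepsilon/64.$$

This holds simultaneously for all $\lambda$, all $q$ and all minimizers. Together with (12) and Step 1, it proves (ii). ∎

Comparing the exponents in Theorems 1–3 gives the following thresholds.

**Corollary 1.** *Let $a\notin\{\frac12,1\}$. The following statements hold in the worst case over hypothesis spaces satisfying (C).*

*(i) The rate $m^{-\theta_0}$ is attainable without knowledge of $\rho_X$ and without unlabelled data if and only if*

$$a\ge\max\Big\{\frac b{1+2b\beta},\ b(1-\beta)\Big\}.$$

*(ii) When this condition fails, the number of inputs necessary and sufficient for that rate has order $m^{\theta_0/\theta_1}/\log m$.*

*(iii) Algorithm (1) with clipping attains $m^{-\theta_0}$ if and only if*

$$a\ge\max\Big\{\frac{b(1+\beta)}{1+2b\beta},\ b(1-\beta)\Big\}.$$

*(iv) Its optimal rate is slower than that of the best supervised estimator if and only if*

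$$a<\min\Big\{1,\ \frac{b(1+\beta)}{1+2b\beta}\Big\}.$$

For example, take $a=\frac14$, $b=\frac12$ and $\beta=1$. In the Banach space of Theorem 3, the minimax rate is $m^{-1/2}$. The best rate of (1), for every $q\ge1$, is $(m\log m)^{-1/4}$.

## 6. Conclusions

Covering numbers and entropy numbers govern separate terms of the learning rate. The entropy numbers set the cost of noisy labels. The covering numbers set the cost of an unknown marginal, which is present even without noise and decreases with unlabelled data. Regularized least squares can pay a strictly larger second cost, and no choice of $\lambda$ or $q$ removes it. For $\beta=1$, the first term dominates for the best algorithm exactly when $1/a\le2+1/b$, and for (1) exactly when $2/a\le2+1/b$.

The results have three limitations. At $a=\frac12$ in Theorem 1 and $a=1$ in Theorem 2, we determine the power of the sample size but not the logarithmic factor. For $b\ge1$ the extremal space is quasi-normed, and we do not claim sharpness among normed spaces. Finally, the estimator of Theorem 1 is not claimed to be computationally efficient.

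## References

[1] J.-Y. Audibert, *Fast learning rates in statistical inference through aggregation*, Ann. Statist. 37 (2009), pp. 1591–1646.

[2] D. Bartl and S. Mendelson, *Do we really need the Rademacher complexities?*, arXiv:2502.15118.

[3] L. Birgé and P. Massart, *Rates of convergence for minimum contrast estimators*, Probab. Theory Related Fields 97 (1993), pp. 113–150.

[4] O. Bousquet, *A Bennett concentration inequality and its application to suprema of empirical processes*, C. R. Math. Acad. Sci. Paris 334 (2002), pp. 495–500.

[5] O. Catoni, *Statistical Learning Theory and Stochastic Optimization*, Springer, Berlin, 2004.

[6] F. Cucker and S. Smale, *On the mathematical foundations of learning*, Bull. Amer. Math. Soc. 39 (2002), pp. 1–49.

[7] R. DeVore, G. Kerkyacharian, D. Picard, and V. Temlyakov, *Approximation methods for supervised learning*, Found. Comput. Math. 6 (2006), pp. 3–58.

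[8] R.M. Dudley, S.R. Kulkarni, T. Richardson, and O. Zeitouni, *A metric entropy bound is not sufficient for learnability*, IEEE Trans. Inform. Theory 40 (1994), pp. 883–885.

[9] C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin, and R. Urner, *When can unlabeled data improve the learning rate?*, Conference on Learning Theory, 2019, arXiv:1905.11866.

[10] S.V. Konyagin and V.N. Temlyakov, *The entropy in learning theory. Error estimates*, Constr. Approx. 25 (2007), pp. 1–27.

[11] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[12] Yu.V. Malykhin, *Upper bounds for errors of estimators in a problem of nonparametric regression: The adaptive case and the case of unknown measure $\rho_X$*, Mat. Zametki 86 (2009), pp. 725–732.

[13] N. Nisan and A. Wigderson, *Hardness vs randomness*, J. Comput. System Sci. 49 (1994), pp. 149–167.

[14] A. Prasadan and M. Neykov, *Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints*, arXiv:2401.07968.

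[15] A. Rakhlin, K. Sridharan, and A.B. Tsybakov, *Empirical entropy, minimax regret and minimax risk*, Bernoulli 23 (2017), pp. 789–824.

[16] I. Steinwart and A. Christmann, *Support Vector Machines*, Springer, New York, 2008.

[17] I. Steinwart, D. Hush, and C. Scovel, *Optimal rates for regularized least squares regression*, Conference on Learning Theory, 2009.

[18] M. Talagrand, *The Generic Chaining*, Springer, Berlin, 2005.

[19] Q. Wu, Y. Ying, and D.X. Zhou, *Learning rates of least-square regularized regression*, Found. Comput. Math. 6 (2006), pp. 171–192.

[20] Y. Zhang, F. Cao, and Z. Xu, *Optimal rate of the regularized regression learning algorithm*, Int. J. Comput. Math. 88 (2011), pp. 1471–1483.
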